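# Literal Elimination Finds the Unique Shortest Reduction of Planar Examples When the Treewidth Bound Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract** A relational learning example may be replaced by a shorter one if no hypothesis of treewidth at most $k$ tells the two apart. The literal elimination algorithm of Kuželka, Szabóová and Železný does this greedily in polynomial time, without a guarantee relative to the optimum. We prove that there is an absolute constant $k_0$ such that, for every $k\ge k_0$ and every function-free example with a planar Gaifman graph, the algorithm is exactly optimal. Its output is the unique shortest equivalent clause up to renaming, even among non-planar clauses and clauses not contained in the example. By contrast, θ-reduction is NP-hard on planar examples. The statement fails for $k=1$, and it fails for every $k$ if one crossing per edge is allowed.

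**Keywords** Relational learning · Safe reduction · Bounded treewidth · Local consistency · Planar graphs

## 1 Introduction

Removing redundant parts of the input is a standard first step in learning. For examples given as clauses, the classical tool is θ-reduction [11], which returns the shortest θ-equivalent clause and is unique up to renaming. It is NP-hard even on planar examples. Indeed, a planar graph is 3-colourable exactly when its disjoint union with a triangle reduces to the triangle, and planar 3-colourability is NP-complete [4].

Kuželka, Szabóová and Železný [9] observed that a learner only needs equivalence with respect to its hypothesis language. For hypotheses of treewidth at most $k$, they defined the ideal result, the *x-equivalent reduction*, as a shortest clause subsumed by the same hypotheses as the example. They had no method for computing it and proposed greedy approximations. One of them, the *literal elimination algorithm*, deletes literals for as long as a $k$-consistency test allows. Its guarantee compares the output only with the longest θ-reduction of a subclause. The output may depend on the order of deletions, and it may be longer than the θ-reduction of the example.

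Our main contribution is that on planar examples, for all $k$ above an absolute constant, the greedy algorithm attains the ideal. Every order of deletions gives the same clause up to renaming, and every other equivalent clause is strictly longer. On these examples, bounded reduction therefore has both defining properties of θ-reduction, minimality and uniqueness, and it is computable in polynomial time. Neither the example nor its reduction needs to have bounded treewidth. We do not optimize the constant, which is well above the value $k=1$ used in the experiments of [9].

The proof has two parts. First, we select a subclause, the *skeleton*, and show that no equivalent clause is shorter. This uses only short tuples of variables. Second, we show that the skeleton is equivalent to the example. This is delicate, because a hypothesis may use all $k+1$ variables that its treewidth allows, leaving none for our own bookkeeping. We prove that the symmetries of a planar clause are simple enough to be tracked through four variables at a time.

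The closest earlier result on optimality concerns examples whose θ-reduction has treewidth at most $k$. It follows from Dalmau, Kolaitis and Vardi [3] that literal elimination then finds the θ-reduction. Barceló, Romero and Zeume [1] study when an equivalent query of bounded hypertree width exists. For bounded-variable logic with negation, Grohe [5] showed that canonical forms are hard to compute in general. Two of our tools have clear precedents. Maximal existential positive types come from the theory of cores of infinite structures [2]. Fixing three vertices of a face underlies the identification of planar graphs by Grohe [6] and by Kiefer, Ponomarenko and Schweitzer [8]. Those results concern two-sided games between graphs. Here only one-sided strategies are available, and the competing clause may be non-planar.

Section 2 gives the background and Section 3 introduces tight tuples. Section 4 constructs the skeleton, and Section 5 shows that it is equivalent to the example. Section 6 states the main theorem and its limits, and Section 7 concludes. Proofs are in Appendix A.

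## 2 Preliminaries: Clauses, Consistency, Planarity

### 2.1 Bounded Subsumption

A clause is a finite set of function-free literals. We regard the sign as part of the predicate. We write $A\preceq_\theta B$ if $A\theta\subseteq B$ for some substitution $\theta$. The *Gaifman graph* of a clause has its variables as vertices, two being adjacent if they share a literal. Constants are not vertices. The treewidth and planarity of a clause are those of this graph. A literal of a planar clause has at most four variables.

**Definition 1 (Bounded subsumption [9])** We write $A\preceq_k B$ if $C\preceq_\theta A$ implies $C\preceq_\theta B$ for every clause $C$ of treewidth at most $k$. We write $A\approx_k B$ if $A\preceq_k B$ and $B\preceq_k A$. An *x-equivalent reduction* of $A$ is a clause $B\approx_k A$ with the fewest literals.

By [9, Proposition 8], Horn examples with $A\approx_k B$ are covered by the same function-free Horn theories of treewidth at most $k$. The reduction is thus safe for learning.

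### 2.2 Consistency and Literal Elimination

A *partial solution* from $A$ to $B$ maps at most $k+1$ variables of $A$ to terms of $B$. It must send into $B$ every literal all of whose variables are mapped. A *strategy* is a non-empty set of partial solutions that is closed under restriction, and in which every member with at most $k$ variables extends to any further variable.

The $k$-consistency algorithm decides in polynomial time, for fixed $k$, whether a strategy exists. A strategy exists if and only if $A\preceq_k B$ [3]. The *literal elimination algorithm* repeatedly replaces $A$ by $A\setminus\{L\}$ whenever $A\preceq_k A\setminus\{L\}$.

### 2.3 Canonical Decomposition of Planar Graphs

A *hinge* of a 2-connected block is a pair of vertices that separates the block and is joined by three internally disjoint paths. A *large part* is a maximal set of at least three vertices of the block, no two of which are separated by a hinge. By Tutte's theorem [12], hinges and large parts, joined by inclusion, form a tree decomposition of the block. The *torso* of a large part is obtained by adding an edge for each hinge inside it. It is a cycle or a 3-connected graph, and it is a minor of the block.

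The *parts* of a graph are its hinges, large parts, bridges, cut vertices and isolated vertices. A part with at most two vertices has a complete torso. We join each cut vertex $x$, for every block containing it, to the centre of the subtree of those parts of the block that contain $x$. We root each component at the centre of its block-cut tree. If that centre is a block, we use the centre of the tree of that block. All these centres are single nodes, because each tree has all its leaves on one side of its bipartition. The result is a rooted forest decomposition.

For a part $P$, let $S_P$ be its intersection with its parent, with $S_P=\emptyset$ for a root. Let $Z_P$ be the set of vertices that occur only in $P$ and its descendants. If $|S_P|=2$, then $S_P$ is an edge of both torsos.

A part is *named* by any three of its vertices, or by all of them if it has fewer. Being a name, membership, torso adjacency and the parent relation are all defined from connectivity after deleting at most two vertices and from iterated deletion of leaves. They are therefore given by fixed formulas of fixed-point logic (cf. [6, 7]), and are preserved by the ordinary two-sided pebble game with enough pebbles.

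Fix an absolute constant $j\ge20$ that is enough for all planar clauses. For tuples of variables of a planar clause, write $\bar n\simeq\bar n'$ if Duplicator wins the $j$-pebble game from this position. This equivalence preserves equalities and literals and passes to subtuples. Below length $j$, it extends to any further entry. We put
$$k_0=2j+11.$$

We also use Mani's theorem [10]: every 3-connected planar graph is the edge graph of a convex polytope in $\mathbb R^3$ whose isometries induce all automorphisms of the graph.

## 3 Tight Tuples

Throughout Sections 3–5, fix $k\ge k_0$ and a planar clause $A$. A *candidate* is a clause $B\approx_k A$ in which no literal has more than $k+1$ variables. Larger literals are invisible to hypotheses and can be deleted. All candidates have the same constants.

Tuples have length at most $k+1$. The auxiliary tuples in our constructions have length at most $2j+12\le k+1$, so there is always room for them.

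For tuples of terms of two candidates, write $\bar a\le\bar b$ if $a_i\mapsto b_i$ is a map that fixes constants and whose restriction to variables belongs to a strategy. Strategies compose, so $\le$ is a preorder. It passes to subtuples. It also *extends*: if $\bar a\le\bar b$, then for each $a$ there is $b$ with $\bar aa\le\bar bb$.

**Definition 2 (Tight tuple, type)** A tuple $\bar a$ is *maximal* if $\bar a\le\bar b$ implies $\bar b\le\bar a$. It is *tight* if it is maximal and consists of variables. Its *type* is its class under the equivalence $\equiv$ induced by $\le$.

A tuple above a tight tuple is tight and has the same type.

**Proposition 1**

*(a) Subtuples of maximal tuples are maximal.*

*(b) If $\bar p$ is maximal, then for every $\bar r$ there is a maximal tuple $\bar p\bar r^*\ge\bar p\bar r$ in the same clause.*

*(c) If $\bar p\bar q$ and $\bar p'\bar r'$ are tight and $\bar p\equiv\bar p'$, then there is $\bar r$ such that $\bar p\bar q\bar r$ is tight and $\bar p\bar r\equiv\bar p'\bar r'$.*

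In the situation of (c), we say that we *realize* the type of $\bar p'\bar r'$ over $\bar p\bar q$.

For a tight tuple $\bar p$, let $G_{\bar p}$ be the graph whose vertices are the variables $v$ with $\bar pv$ tight. Its edges are the Gaifman edges $uv$ with $\bar puv$ tight. The *colour* of $v$ over $\bar p$ is the type of $\bar pv$. Let $Q_{\bar p}$ be the quotient of $G_{\bar p}$ by colours, without loops. It depends only on the type of $\bar p$. Each entry of $\bar p$ has a colour of its own, with which we identify it.

**Proposition 2** *Let $\bar p'$ be a tight tuple containing $\bar p$.*

*(a) Every walk in $Q_{\bar p}$ lifts to $G_{\bar p'}$, starting from any vertex of the initial colour.*

*(b) Let $\bar p$ contain $\bar s$ and $z\notin\bar s$. For a vertex $v$ of $G_{\bar p'}$, the following are equivalent: $v$ is connected to $z$ in $G_{\bar p'}-\bar s$; it is so in $G_{\bar p}-\bar s$; its colour is connected to $z$ in $Q_{\bar p}-\bar s$.*

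For tight $\bar suv$, write $u\sim_{\bar s}v$ if $u$ and $v$ are connected in $G_{\bar suv}-\bar s$. By (b), this depends only on the type of $\bar suv$. It is an equivalence relation on the remaining entries of any tight tuple containing $\bar s$.

## 4 The Skeleton of a Planar Example

The next proposition is the source of rigidity. A *fan* from a vertex to three others consists of three paths, one to each of them, that share only their start.

**Proposition 3** *Let $G$ be a vertex-coloured graph whose quotient $Q$ has the property that walks lift from every vertex of the initial colour. Let $x,y,w$ be distinct vertices whose colours are used only once. Suppose that $G$ together with a new vertex adjacent to $x,y,w$ is planar. Let $T$ consist of these three colours and all colours with a fan to them in $Q$.*

*Then every colour in $T$ is used exactly once. Every component $R$ of $Q-T$ has at most two neighbours, and each of them is joined to one of $x,y,w$ in $Q-R$.*

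**Definition 3 (Piece)** Let $\bar sz$ be a tight tuple of distinct variables of $A$ with $|\bar s|\le2$. Let $Z$ be the component of $z$ in $G_{\bar sz}-\bar s$. The tuple is a *piece* if every entry of $\bar s$ has a neighbour in $Z$ and, when $\bar s=(x,y)$, some $x$–$y$ path in $G_{\bar sz}$ avoids $Z$.

We build a rooted tree. Each node $t$ has a tight tuple $\bar p_t$, a graph $Q_t$, and two sets of colours $W_t$ and $T_t$. At the root, $\bar p_t$ and $T_t$ are empty, $Q_t=Q_{\bar p_t}$, and $W_t$ contains all colours. Every other node starts from a piece $\bar s_tz_t$ and chooses $w_t\in Z$ as follows.

1. If $\bar s_t$ is empty, then $w_t=z_t$.
2. If $\bar s_t=(x)$, then $w_t$ is a neighbour of $x$.
3. If $\bar s_t=(x,y)$, embed $G_{\bar s_tz_t}[Z\cup\{x,y\}]+xy$ in the plane. This graph is a minor of the Gaifman graph. Let $yw_t$ be the edge that follows $yx$ around $y$.

Put $\bar p_t=\bar s_tz_tw_t$. The *region* $W_t$ is the component of $z_t$ in $Q_{\bar p_t}-\bar s_t$. Let $Q_t$ be the subgraph induced by $W_t$ and $\bar s_t$. The set $T_t$ consists of the entries of $\bar s_tw_t$ and, in case 3, all colours with a fan to them in $Q_t$.

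The *bag* $\beta_t$ is the set of vertices of $G_{\bar p_t}$ with colours in $T_t$. The node *owns* the variables in $\beta_t\setminus\bar s_t$.

Each component $R$ of $Q_t-T_t$ gives a child $c$ with $R_c=R$. The tuple $\bar s_c$ lists the vertices whose colours are neighbours of $R$, and $z_c$ is any vertex with a colour in $R$.

**Proposition 4** *Every colour in $T_t$ belongs to exactly one vertex of $G_{\bar p_t}$. For every child $c$, the tuple $\bar p_t\bar s_cz_c$ is tight and $\bar s_cz_c$ is a piece. The Gaifman graph on $\beta_t$ stays planar when $\bar s_t$ and all $\bar s_c$ are made cliques.*

**Definition 4 (Skeleton)** The *skeleton* $M\subseteq A$ consists of the literals whose variables all lie in one bag. This includes the ground literals.

**Proposition 5** *The tree is finite, and no variable is owned twice. Every candidate $B$ has a subclause that is mapped onto $M$ by a substitution of variables for variables. If $|B|=|M|$, then $B$ is a renaming of $M$.*

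## 5 Foldings and Equivalence of the Skeleton

It remains to show that $A\preceq_k M$. We first build a planar clause that imitates all short tight tuples.

For a child $c$ of $t$, let $\mu(c)$ be the largest $m\le j$ for which there is a tight tuple $\bar p_t\bar s_cu_1\dots u_m$ whose entries $u_i$ have colours in $R_c$ and are pairwise inequivalent under $\sim_{\bar s_c}$. Recursively replace the subtree at each $c$ by $\mu(c)$ copies, with fresh owned variables. Copy the literals in the bags accordingly, and call the resulting clause $N$.

Collapsing the copies gives $N\preceq_\theta M$. By Proposition 4, the Gaifman graph of $N$ is contained in a graph glued from planar graphs along cliques of size at most two. Hence $N$ is planar.

**Proposition 6** *There is a relation, called matching, between tight tuples of $A$ and tuples of variables of $N$ of the same length at most $j$, with the following properties. The empty tuples match, and matching passes to subtuples. Matching tuples satisfy the same equalities and literals. Below length $j$, every tight extension on the side of $A$, and every extension on the side of $N$, can be answered on the other side.*

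In particular, two tuples of $N$ that match the same tight tuple are related by $\simeq$.

We now use the canonical decomposition of $N$ from Section 2.3. It need not coincide with the tree of Section 4.

**Definition 5 (Transport, folding)** A *transport* is a bijection $g$ between two parts of $N$ such that $\bar w\simeq g\bar w$ for all tuples of length at most five in its domain. A *folding* is a map on the variables of $N$ that restricts to a transport on every part and commutes with taking parents.

Foldings are closed under composition. They preserve literals, since the variables of a literal form a clique and so lie in one part. A folding may send several subtrees to the same subtree.

**Proposition 7**

*(a) If $\bar n\simeq\bar n'$ have length at most nine, then some folding maps $\bar n$ to $\bar n'$.*

*(b) For every set $Y$ of variables of $N$ and every variable $u$, there is $Y_0\subseteq Y$ with $|Y_0|\le4$ and the following property. Whenever foldings $h,h'$ agree on $Y_0$, some folding agrees with $h$ on $Y$ and with $h'$ on $u$.*

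The bound in (b) does not depend on $|Y|$. This lets us pass from tuples of length at most $j$ to tuples of the full length $k+1$.

**Proposition 8** *$A\preceq_k N$, and hence $A\approx_k M$.*

## 6 Optimality of the Literal Elimination Algorithm

**Theorem 1** *Let $k\ge k_0$, and let $e$ be a function-free clause with a planar Gaifman graph. Let $\hat e$ be any output of the literal elimination algorithm with $k$-consistency on $e$. For every function-free clause $B\approx_k e$, planar or not, the following hold.*

1. *Some subclause of $B$ is mapped onto $\hat e$ by a substitution of variables for variables. So $B$ has at least as many variables as $\hat e$, and at least as many literals of each predicate.*
2. *If $|B|=|\hat e|$, then $B$ is a renaming of $\hat e$.*

*Thus $\hat e$ is the unique x-equivalent reduction of $e$, up to renaming.*

It follows that, for $k\ge k_0$, two planar examples are equivalent exactly when their outputs are renamings of each other. The theorem also helps with smaller biases. For any fixed $k\ge1$, run the algorithm with $\max(k,k_0)$ on a planar example. This gives, in polynomial time, a $\approx_k$-equivalent subclause that is no longer than the θ-reduction.

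Neither assumption of the theorem can simply be dropped.

*Example 1* For $k=1$, all directed cycles of length at least three are equivalent. No literal can be deleted from such a cycle, because the remaining path is not subsumed by longer directed paths. The output can therefore be arbitrarily longer than the optimum.

**Proposition 9** *Fix $k\ge1$, and consider clauses whose Gaifman graphs can be drawn with at most one crossing per edge. For some of them, no subclause is an x-equivalent reduction. Finding a shortest $\approx_k$-equivalent subclause of such a clause is NP-hard.*

## 7 Conclusions

For planar function-free examples and every sufficiently large treewidth bound, greedy literal elimination solves the reduction problem exactly and produces a canonical form. We have not determined the least $k_0$. We also leave open whether the theorem extends to every class that excludes a fixed minor, with $k_0$ depending on the class. Propositions 3 and 7 are the two steps that would need new arguments.

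## A Propositions and Proofs

### A.1 Tight tuples

*Proof of Proposition 1.* (a) Let $\bar a\bar r$ be maximal and $\bar a\le\bar b$. Extend to $\bar a\bar r\le\bar b\bar r'$, reverse by maximality, and restrict.

(b) Every tuple lies below a tuple of $A$. By finiteness, $\bar p\bar r$ lies below a tuple $\bar p'\bar r'$ that is maximal among the tuples of $A$. This tuple is maximal, since anything above it is again below a tuple of $A$. As $\bar p$ is maximal, $\bar p'\le\bar p$. Extend this to $\bar p'\bar r'\le\bar p\bar r^*$.

(c) Extend $\bar p'\le\bar p$ to $\bar p'\bar r'\le\bar p\bar r_0$. Apply (b) to $\bar p\bar q$ and $\bar r_0$. The resulting $\bar p\bar r$ is above the tight tuple $\bar p'\bar r'$, so it has the same type. ∎

*Proof of Proposition 2.* Types preserve Gaifman adjacency, as one sees by extending to all variables of a literal.

(a) Let an edge of $Q_{\bar p}$ be witnessed by a tight tuple $\bar puu'$, and let $v$ have the colour of $u$. Realize the type of $\bar puu'$ over $\bar p'v$, with $v$ in the place of $u$. This gives the required neighbour of $v$.

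(b) A path in $G_{\bar p'}-\bar s$ lies in $G_{\bar p}-\bar s$ and projects to $Q_{\bar p}-\bar s$. Conversely, lift a path from the colour of $v$ to $z$. The lift avoids $\bar s$ and ends at $z$, the only vertex of its colour. ∎

### A.2 The skeleton

*Proof of Proposition 3.* Let a colour $\gamma$ have a fan. Delete $\gamma$ from the three paths and take their preimages in $G$. These three sets are disjoint. Each is connected, since each of its vertices lifts the rest of the path to the unique end vertex. Each is adjacent to the new vertex and to every vertex of colour $\gamma$. Two vertices of colour $\gamma$ would thus give a $K_{3,3}$ minor.

Suppose that $R$ has three neighbours. Then some $\gamma\in R$ has a fan to them. Since $\gamma\notin T$, Menger's theorem gives a set $X$ of at most two other colours that separates $\gamma$ from $\{x,y,w\}$. This set misses one path of the fan, ending at some $\tau\in T$. It also misses a path from $\tau$ to $\{x,y,w\}$, because $\tau$ is one of these three or has a fan to them. This is a contradiction.

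Finally, let $\tau\notin\{x,y,w\}$ be a neighbour of $R$. A path of its fan that enters $R$ must leave through the other neighbour of $R$. So at most one of the three paths enters $R$. ∎

We record how uniqueness of a colour transfers to other tuples.

**Lemma 1** *Let $\bar p$ be tight in $A$, and let $T$ be a set of colours, each used exactly once in $G_{\bar p}$. Let $\bar q\equiv\bar p$ be a tuple of any candidate.*

*(a) If $\bar a$ lists vertices with colours in $T$ and $\bar p\bar r$ is tight, then $\bar p\bar r\bar a$ is tight. Every tight $\bar q\bar u$ in which $\bar u$ has the colours of $\bar a$ has the type of $\bar p\bar a$. In particular, entries of $\bar u$ of equal colour are equal.*

*(b) Let $R$ be a component of $Q_{\bar p}-T$, and let $\bar s$ have the colours adjacent to $R$. The type of a tight tuple $\bar q\bar s\bar u$ is determined by the type of $\bar q\bar u$.*

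*(c) If $\bar q\bar szv$ is tight, $z$ has a colour in $R$, and $v\sim_{\bar s}z$, then $v$ has a colour in $R$.*

*Proof.* (a) Realize the colours of $\bar a$ over $\bar p\bar r$, or the type of $\bar q\bar u$ over $\bar p$. By uniqueness, the result must be $\bar a$.

(b) Given two such tuples, realize the second type over the first tuple. By (a), the two versions of $\bar s$ coincide.

(c) By (a), the only vertices of $G_{\bar q\bar szv}$ with colours adjacent to $R$ are the entries of $\bar s$. A path from $z$ that avoids $\bar s$ therefore keeps its colours in $R$. ∎

*Proof of Proposition 4.* At the root, the children have empty $\bar s_c$ and there is nothing to check. Let $t$ be another node.

By Proposition 2(b), $w_t\in W_t$, and all vertices with colours in $W_t$ lie in $Z$. In case 3, the vertices $x,y,w_t$ lie on a common face of the chosen embedding. So Proposition 3 applies to the preimage of $Q_t$. In cases 1 and 2, its conclusions hold trivially, since $T_t$ consists of at most two entries of $\bar p_t$. This proves uniqueness of the colours and $|\bar s_c|\le2$. Lemma 1(a) shows that $\bar p_t\bar s_cz_c$ is tight.

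In case 3, project the $x$–$y$ path that avoids $Z$ to $Q_{\bar s_tz_t}$ and lift it to $G_{\bar p_t}$. By Proposition 2(b), the lift uses no colour of $W_t$. Call it the *outside path*. In cases 2 and 3, $w_t$ is adjacent to the last entry of $\bar s_t$. Hence the entries of $\bar s_tw_t$ are connected in $Q_{\bar p_t}-R_c$. By Proposition 3, so are the neighbours of $R_c$.

Work in $G^+=G_{\bar p_t\bar s_cz_c}$, a subgraph of $G_{\bar s_cz_c}$. Lifting paths of $R_c$ from $z_c$ shows that each entry of $\bar s_c$ has a neighbour in the component of $z_c$. If $|\bar s_c|=2$, lift a path between its entries in $Q_{\bar p_t}-R_c$. By Proposition 2(b) and Lemma 1(c), the lift avoids the component of $z_c$ in $G_{\bar s_cz_c}-\bar s_c$. So $\bar s_cz_c$ is a piece.

For the last statement, join the entries of each two-element $\bar s_c$ by lifting a path through $R_c$. Join those of $\bar s_t$ by the outside path. The interiors of these paths are pairwise disjoint and avoid $\beta_t$. The enlarged graph is therefore a minor of the Gaifman graph of $A$. ∎

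For a child $c$ of $t$, call tuples $\bar q$ and $\bar q'=\bar szw$ *linked* if
$$\bar q\bar sz\equiv\bar p_t\bar s_cz_c\qquad\text{and}\qquad\bar q'\equiv\bar p_c .$$
The tuples $\bar p_t$ and $\bar p_c$ are linked. By Proposition 1(c), every $\bar q\equiv\bar p_t$ is linked to some $\bar q'$. Proposition 2(b) and Lemma 1(c) give the following fact.

(D) *If $\bar q,\bar q'$ are linked, $\bar q\bar q'v$ is tight, and $v$ has a colour in $W_c$ over $\bar q'$, then $v\sim_{\bar s}z$ and $v$ has a colour in $R_c$ over $\bar q$.*

*Proof of Proposition 5.* From the root down, choose tuples $\bar q_t$ in $B$ so that parents and children are linked. A variable $b$ *represents* $(t,\gamma)$, for $\gamma\in T_t\cap W_t$, if it has colour $\gamma$ over $\bar q_t$.

Suppose that $b$ represents $(t,\gamma)$, and let $t'$ be $t$ or an ancestor of $t$. Let $\bar qb^*\ge\bar q_{t'}b$ be any maximal tuple. We claim that the colour of $b^*$ over $\bar q$ is $\gamma$ if $t'=t$. Otherwise, we claim, it lies in $R_c$, where $c$ is the child of $t'$ towards $t$.

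The first case holds because $\bar q_tb$ is tight. For the second we use upward induction. Extension and Proposition 1(b) give a maximal tuple
$$\bar qb^*\bar q'\ \ge\ \bar q_{t'}b\,\bar q_c .$$
Tight subtuples keep their types. Hence this tuple consists of variables, and $\bar q,\bar q'$ are linked. By induction, $b^*$ has a colour in $W_c$ over $\bar q'$. Now (D) proves the claim.

Apply the claim at the lowest common ancestor of two nodes. It shows that no variable represents two different pairs. Taking $B=A$ and $\bar q_t=\bar p_t$, we see that no variable is owned twice. Every non-root node owns $w_t$, so the tree is finite. The bags thus form a tree decomposition of $M$, and we may identify the pairs $(t,\gamma)$ with the owned variables. For general $B$, let $\theta$ send each representative to the variable that it represents.

Let $L\in M$, and let $t$ be the highest node whose bag contains the variables $\bar a$ of $L$. By Lemma 1(a), $\bar p_t\bar a$ is tight. Realizing its type over $\bar q_t$ gives a literal $L'\in B$. A variable of $L'$ that corresponds to a variable owned by $t$ represents that variable. Any other variable of $L'$ is one of the first $|\bar s_t|$ entries of $\bar q_t$, and linkedness passes its colour up to the owner. Hence $L'\theta=L$, and the literals $L'$ form the required subclause.

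If $|B|=|M|$, these literals exhaust $B$. Suppose that distinct $b,b'$ represent the same variable $m$, owned by $t$. Choose again the tuples strictly below $t$, and the literals $L'$, always using $b$ in the place of $m$. This is possible by Proposition 1(c). The variable $b'$ still represents $m$, and hence nothing else, so it occurs in no chosen literal. Then $|B|>|M|$, a contradiction. Thus $\theta$ is a renaming. ∎

### A.3 Matching

*Proof of Proposition 6.* We use the tree with copies that defines $N$. A variable is *below* a node if it is owned by that node or by a descendant.

A tight tuple $\bar u$ *matches* $\bar n$ if there is a *chart*. A chart assigns a tuple $\bar q_t$ of $A$ to the root and to every node with some $n_i$ below it, subject to three conditions.

- (C1) For a child $c$ of $t$, the tuples $\bar q_t,\bar q_c$ are linked and $\bar q_t\bar q_c\bar u$ is tight.
- (C2) If $t$ owns $n_i$, then $u_i$ has, over $\bar q_t$, the colour corresponding to $n_i$.
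- (C3) If $n_i,n_l$ are below different sibling copies of one node, then $u_i\not\sim u_l$.

In (C3), $\sim$ is taken over the entries $\bar s$ of $\bar q_c=\bar szw$ for either copy $c$. By Lemma 1(b), the choice does not matter. The empty tuples match, and charts restrict to subtuples.

From (C1), (C2) and (D), upward induction gives:

(∗) *If $n_i$ is below a child $c$ of $t$, and $\bar q_c=\bar szw$, then $u_i\sim_{\bar s}z$ and $u_i$ has a colour in $R_c$ over $\bar q_t$.*

*Equalities and literals.* If $n_l$ lies in the bag of a chart node $t$, then $u_l$ has the corresponding colour over $\bar q_t$. This follows downwards from the owner: by Lemma 1(a), whenever $n_l$ is passed to a child $c$, the variable $u_l$ equals the corresponding entry of $\bar q_c$. Lemma 1(a) now shows that $\bar u$ and $\bar n$ agree on equalities and literals within each such bag.

A literal of $N$ on entries of $\bar n$ lies in the bag of the lowest owner of its variables, which is a chart node. Conversely, suppose that $u_i,u_l$ are equal or adjacent. By (∗) and (C3), the variables $n_i,n_l$ cannot be below different children of one node. So we may assume that the owner of $n_l$ is the owner of $n_i$ or an ancestor of it. At each step $c$ down towards the owner of $n_i$, the colour of $u_l$ is a neighbour of $R_c$. Thus $n_l$ is passed to $c$. It follows that every equality or literal on $\bar u$ also takes place within one bag.

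*Adjusting a chart.* Suppose that $\bar q_t\bar uv$ is tight for one chart node $t$. Move away from $t$ along the tree edges. At each edge, realize the old joint type of the two tuples and $\bar u$ over the tuple already chosen and $\bar uv$. This gives a chart with the same joint types, in which (C1) holds for $\bar uv$.

*Opening a child.* Suppose that $\bar q_t\bar uv$ is tight and $v$ has a colour in $R_c$. Realize the neighbours of $R_c$ as $\bar s$. Lift a path in $R_c$ from $v$ to a vertex $z$ with the colour of $z_c$. By Lemma 1(b), $\bar q_t\bar sz\equiv\bar p_t\bar s_cz_c$. Realizing $w$ gives a linked tuple $\bar q_c=\bar szw$ such that $\bar q_t\bar q_c\bar uv$ is tight and $v\sim_{\bar s}z$.

*Extension from $A$.* Let $\bar uv$ be tight. Adjust the chart from the root. Then descend, keeping the colour of $v$ in the region of the current node $t$. If this colour lies in $T_t$, answer with the corresponding owned variable.

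Otherwise the colour lies in a component $R$. If $v\sim u_i$ for some $n_i$ below a copy of the child for $R$, continue in that copy. If there is no such $u_i$, take $v$ together with one $u_i$ from each used copy. These at most $j$ variables are pairwise inequivalent. By the definition of $\mu$, some copy is unused. Open it and continue there. In both cases (C3) is maintained.

*Extension from $N$.* Given $n$, follow the path from the root to its owner. Suppose that the next node $c$, with parent $t$, is not yet in the chart. Then fewer than $\mu(c)$ copies are used. Realize over $\bar q_t\bar u$ a tuple witnessing $\mu(c)$. By (∗), each used copy accounts for one $\sim$-class. So some entry of the witness is inequivalent to all $u_i$ with $n_i$ below the used copies. Open $c$ using that entry.

At the owner $t$ of $n$, realize the colour of $n$ over $\bar q_t\bar u$ as $v$. Adjust the chart from $t$. Conditions (C1) and (C2) now hold, and (C3) follows from (∗) and our choices. ∎

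### A.4 Foldings

*Proof of Proposition 7(a).* Call a name $\bar b$ of a part $P$ a *base* if $\bar bw\simeq\bar bw'$ implies $w=w'$ for all $w,w'\in P$. Being a base is preserved by $\simeq$.

Every part has a base. This is trivial if $|P|\le2$. Otherwise take three consecutive vertices of a face of the torso, and colour the torso by the $\simeq$-classes over them. Walks of the quotient lift. On a cycle, the colours are then distinct, by induction along the cycle. In a 3-connected torso, apply Proposition 3. A component of $Q-T$ would give a cut of size at most two. So $T$ contains all colours, and each is used once.

Fix a base $\bar b_P$ of every part. For a root $P$, choose $\bar b'_P$ with $\bar n\bar b_P\simeq\bar n'\bar b'_P$. For a child $C$ of $P$, choose $\bar b'_C$ with
$$\bar n\,\bar b_P\bar b_C\simeq\bar n'\,\bar b'_P\bar b'_C .$$
For $w\in P$, let $h(w)$ be the unique vertex with $\bar b_Pw\simeq\bar b'_Ph(w)$.

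Any extension of these equivalences by vertices of $P$ must use $h$. Hence $h$ is a transport on $P$, its definitions on $P$ and $C$ agree, and $h\bar n=\bar n'$. It commutes with parents by the displayed equivalence. ∎

A transport is determined by the image of a base. So, by (a), every transport extends to a folding. Foldings can also be *glued*. Suppose that $h,h'$ agree on $S_P$ and send the parent of $P$, if any, to the same part. Then the map equal to $h'$ on $Z_P$ and to $h$ elsewhere is a folding.

Let $H_P$ be the group of transports from $P$ to itself. It acts by automorphisms of the torso and preserves $S_P$. A *flip* of a torso edge is an element of $H_P$ that swaps its ends.

**Lemma 2**

*(a) Any non-empty family of non-empty sets of torso vertices and edges has a subfamily of one to three sets such that an element of $H_P$ that fixes all members of these sets fixes all members of all the sets.*

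*(b) If an edge has a flip, it has a best flip, which fixes every vertex and edge fixed by any of its flips.*

*Proof.* Represent $H_P$ by orthogonal maps in dimension at most three. For a 3-connected torso, use Mani's polytope with its vertex centroid at the origin. For a cycle, use a regular polygon, and for $|P|\le2$ use basis vectors. Represent each edge by its midpoint. All these points are distinct and non-zero, and the ends of an edge are linearly independent.

For (a), choose sets greedily for as long as their linear span grows.

For (b), a flip of $xy$ is determined on the plane spanned by $x$ and $y$. There are therefore at most two flips, a reflection and a half-turn. The half-turn fixes only the line through $x+y$, and the reflection fixes this line too. ∎

For $v\in Z_P$, define the *trace* of $v$ in $P$ by induction from the leaves. If $v\in P$, the trace is $\{v\}$. Otherwise $v\in Z_C$ for a unique child $C$. Call $v$ *neutral in $C$* if $|S_C|=2$ and some flip of $S_C$ in $H_C$ fixes the trace of $v$ in $C$. If $v$ is neutral, its trace in $P$ consists of the edge $S_C$. If not, it consists of the vertices of $S_C$. To fix a trace means to fix each of its members.

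**Lemma 3**

*(a) If foldings $h,h'$ agree on $v\in Z_P$, then $h(P)=h'(P)$, and $(h|_P)^{-1}h'|_P\in H_P$ fixes the trace of $v$.*

*(b) If $g\in H_P$ fixes the traces of all vertices of $Y\cap Z_P$, then $g$ extends to a folding that fixes $Y\cap Z_P$ pointwise.*

*Proof.* (a) A folding maps the highest part containing $v$ to the highest part containing its image. This gives the statement for that part. Now pass from a child $C$ to its parent $P$. The images of $P$ agree, and the two group elements agree on $S_C$, which they preserve. The element of $H_C$ fixes the trace of $v$ in $C$. So it can swap $S_C$ only if $v$ is neutral.

(b) Use induction from the leaves. Extend $g$ to a folding, and consider each child $C$ for which $Z_C$ meets $Y$. The map $g$ preserves $S_C$. If it fixes $S_C$ pointwise, glue in the identity. Otherwise all vertices of $Y\cap Z_C$ are neutral in $C$. The best flip of $S_C$ in $H_C$ then fixes all their traces at once. Glue in its extension given by induction. ∎

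*Proof of Proposition 7(b).* If $Y$ misses the component of $u$, take $Y_0=\emptyset$ and glue. Otherwise let $P_0$ be the lowest part such that $Z_{P_0}$ contains $u$ and meets $Y$. Let $P_1,P_2,\dots$ be its ancestors, and write $S_i=S_{P_i}$.

Apply Lemma 2(a) to the traces of $Y\cap Z_{P_0}$ in $P_0$. Put the resulting one to three vertices into $Y_0$.

Next, let $\rho_1$ be the best flip of $S_0$ in $H_{P_1}$, if $|S_0|=2$ and a flip exists. Whenever $\rho_i$ swaps $S_i$, let $\rho_{i+1}$ be the best flip of $S_i$ in $H_{P_{i+1}}$, if a flip exists. If some $\rho_i$ fails to fix the trace of some $y\in Y\cap Z_{P_i}$, add one such $y$ to $Y_0$. Thus $|Y_0|\le4$.

Let $h,h'$ agree on $Y_0$. By Lemma 3(a), the elements $g_i=(h|_{P_i})^{-1}h'|_{P_i}$ are defined, and $g_0$ fixes the traces of all of $Y\cap Z_{P_0}$. Let $f_0$ extend $g_0$ as in Lemma 3(b). We construct a folding $f$ that extends $g_0$ and fixes $Y$.

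If $g_0$ fixes $S_0$ pointwise, glue $f_0$ to the identity outside $Z_{P_0}$.

Otherwise $g_1$ is a flip of $S_0$, so $\rho_1$ exists. Suppose that $g_i$ flips $S_{i-1}$ and that $\rho_i$ swaps $S_i$. Since $\rho_i$ is the best flip, $g_i$ swaps $S_i$ too. Then $g_{i+1}$ flips $S_i$, and $\rho_{i+1}$ exists. The sequence therefore ends with some $\rho_m$ that fixes $S_m$ pointwise.

Each $\rho_i$ fixes the traces of all of $Y\cap Z_{P_i}$. If this failed, we would have added a vertex $y$ to $Y_0$, for some index $i$. By Lemma 3(a), the flip $g_i$ fixes the trace of $y$, and hence so does $\rho_i$, a contradiction.

Let $f_i$ extend $\rho_i$ as in Lemma 3(b). Define $f$ as $f_0$ on $Z_{P_0}$, as $f_i$ on $Z_{P_i}\setminus Z_{P_{i-1}}$, and as the identity outside $Z_{P_m}$. These maps glue to a folding.

In both cases, $hf$ agrees with $h$ on $Y$ and with $h'$ on $P_0$. If $u\in P_0$, we are done. Otherwise $u\in Z_C$ for a child $C$ with $Z_C\cap Y=\emptyset$, and we glue in $h'$ on $Z_C$. ∎

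### A.5 Equivalence and optimality

*Proof of Proposition 8.* Call a set of variables tight if it is listed by a tight tuple. On a tight set $W$ of at most nine variables, call a map *admissible* if it has the form $h\circ m$, where $m$ is a matching of $W$ and $h$ is a folding. By Propositions 6 and 7(a), the matching $m$ exists and can be fixed arbitrarily. Admissible maps preserve literals and are closed under restriction. Proposition 7(b) gives:

(†) *If $W\cup\{v\}$ is tight and $|W|\le8$, there is $W_0\subseteq W$ with $|W_0|\le4$ such that every map admissible on both $W$ and $W_0\cup\{v\}$ is admissible on $W\cup\{v\}$.*

Call a map on a tight set of at most $k+1$ variables *good* if all its restrictions to at most five variables are admissible. By (†) and induction, good maps on at most nine variables are admissible.

We claim that a good map $f$ on $Y$ extends to any tight set $Y\cup\{v\}$. For $W\subseteq Y$ with $|W|\le8$, let
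$$E(W)=\{n: f|_W\cup\{v\mapsto n\}\text{ is admissible}\}.$$
This set is non-empty. Indeed, fix a matching $m$ of $W\cup\{v\}$ and write $f|_W=h\circ m|_W$; then $h(m(v))\in E(W)$. The sets $E(W)$ shrink as $W$ grows. By (†), each equals $E(W_0)$ for some $W_0$ of size at most four.

Among the sets of size at most four, choose $W^*$ with $|E(W^*)|$ least. For any $W$ of size at most four, $E(W^*\cup W)$ is contained in $E(W^*)$ and is no smaller. Hence
$$E(W^*)=E(W^*\cup W)\subseteq E(W).$$
Any element of $E(W^*)$ therefore gives a good extension.

Now consider all maps $a_i\mapsto f(b_i)$, where $\bar a\le\bar b$, the tuple $\bar b$ is maximal in $A$, and $f$ is good on its variables and fixes constants. They are partial solutions from $A$ to $N$, because literals of $A$ have at most four variables. They include the empty map and are closed under restriction. They extend by Proposition 1(b) and the claim. So they form a strategy, and $A\preceq_k N\preceq_\theta M\subseteq A$. ∎

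*Proof of Theorem 1.* Take $A=\hat e$, which is planar and equivalent to $e$. By Proposition 8, $A\preceq_k M$. If some literal $L$ of $A$ were missing from $M$, then $A\preceq_k A\setminus\{L\}$, and the algorithm would not have stopped. Hence $M=\hat e$. Delete from $B$ all literals with more than $k+1$ variables, and apply Proposition 5. ∎

*Proof of Proposition 9.* Put $r=2(k+1)$, and let $F$ be a graph. Form a clause $C$ by subdividing every edge of $F$ equally often. Give each vertex its own unary predicate and each edge its own binary predicate.

Form $A$ from $r$ copies $(v,1),\dots,(v,r)$ of each vertex $v$ of $F$. For each edge $uv$ and all $i\ne i'$, join $(u,i)$ to $(v,i')$ by a private copy of the subdivided edge. Copies keep their predicates. With polynomially many subdivisions, $A$ can be drawn with at most one crossing per edge.

Clearly $A\preceq_\theta C$. Any $k+1$ variables of $C$ involve at most $r$ vertices of $F$, either directly or as ends of their paths. Giving these vertices distinct indices defines a strategy from $C$ to $A$. Hence $A\approx_k C$.

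An equivalent subclause of $A$ contains every predicate, so it has at least $|C|$ literals. Suppose that it has exactly $|C|$. Each binary literal of $C$, together with the unary literals at its ends, is a hypothesis of treewidth one and must subsume this subclause. The subclause is therefore a copy of $C$, and it gives a proper $r$-colouring of $F$. Conversely, every proper $r$-colouring gives such a subclause.

Taking $F=K_{r+1}$ proves the first statement. The second follows from the NP-completeness of $r$-colourability. ∎
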